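\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xs}{x^{\star}}
\newcommand{\ls}{\lambda^{\star}}
\newcommand{\zs}{z^{\star}}
\newcommand{\ki}{K_i}
\newcommand{\kp}{K_p}
\newcommand{\tx}{\tilde x}
\newcommand{\tz}{\tilde z}

\title{\LARGE\bf Dimension-free convergence of PI-controlled multipliers for strongly convex optimization with random inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study proportional-integral (PI) control of the Lagrange multipliers for minimizing a smooth, strongly convex function of $n$ variables under $m$ affine inequalities. Its known exponential rate requires linearly independent constraints. We remove this requirement for a Gaussian constraint matrix drawn independently of the cost and of the right-hand side. The following statements hold with probability exponentially close to one. If $m/n$ is bounded away from $2$ from below, the closed loop is globally exponentially stable, with rate and overshoot independent of the dimension. If $m/n$ is bounded away from $2$ from above, global exponential stability fails. For any bounded ratio $m/n$, a dimension-free rate holds if the constraints are a fixed margin below their feasibility threshold at some radius $r$, and the initial error and the cost gradient at the origin are $O(r)$. The Euler discretization obeys the same bounds, so it reaches relative accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ gradients and matrix-vector products. The threshold $m=2n$ persists for symmetric subgaussian entries with bounded density.
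\end{abstract}

\section{Introduction}\label{sec:IN}
Primal-dual gradient dynamics (PDGD) \cite{ahu} seeks a saddle point of the Lagrangian of a constrained problem. If the multipliers are regarded as control inputs, PDGD is an integral controller \cite{cmo}. For inequality constraints, Cerone, Fosson, Pirrera and Regruto \cite{cfpr} add a proportional term. They prove exponential convergence with an explicit rate and test the resulting PI algorithm on quadratic programs with a Gaussian constraint matrix $C\in\R^{m,n}$.

The global exponential rates in \cite{cfpr,qu,sppid} require $C$ to have full row rank, and they vanish with the smallest eigenvalue of $CC^\top$. For a Gaussian matrix with rows of about unit length, this eigenvalue is of order $n^{-2}$ when $m=n$ \cite{ede} and is zero when $m>n$. The semi-global rate in \cite{tang} needs only the active rows to be independent, but it depends on their conditioning and on the smallest nonzero slack. Neither is known before the problem is solved. For a related controller, \cite{liu} ties global exponential convergence to the geometry of the constraints. These works do not tell whether the algorithm remains fast on a typical large problem with more constraints than variables.

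This paper answers that question for random constraint matrices. The cost is any smooth, strongly convex function, and both the cost and the right-hand side are independent of $C$. We make two contributions.

First, for Gaussian $C$ and bounded $m/n$, we prove exponential convergence at a rate that does not depend on the dimension. The constraints need only be a fixed margin below their feasibility threshold at some radius $r$, with initial error and $\|\nabla f(0)\|$ of order at most $r$. When $m/n$ is a fixed margin below $2$, we can take $r=\infty$. The estimate is then global and holds for each right-hand side. It covers PDGD and every proportional gain $\kp>-\rho$, where $\rho$ is the penalty parameter. It also covers the Euler discretization, so that each digit of accuracy costs a bounded number of passes over the data.

Second, we show that the range of this result cannot be enlarged. Beyond the feasibility threshold no nonzero point is feasible, and beyond $m=2n$ no equilibrium is globally exponentially stable. The threshold $m=2n$ is the same for all symmetric subgaussian entries with bounded density. For an isotropic quadratic cost and a Gaussian right-hand side, we also compute the limiting local rate and the gains that maximize it.

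The feasibility threshold itself is classical \cite{wen,cov,gar,sto,almt}. Statistical-mechanics calculations predict finite learning times below it for the maximal-margin perceptron \cite{opp,ada}, which is a special case of our problem. Probabilistic analyses of primal-dual methods for linear programs and matrix games \cite{xio,ana} give iteration bounds that grow polynomially with the dimension. The closest technique is that of Bayati and Montanari \cite{bay}, who show through message passing that the columns on the approximate support of the LASSO, together with any few others, are well conditioned. We aim at the analogous property, but obtain it from a leave-out argument that applies to arbitrary nonseparable costs. To our knowledge, no dimension-free rate was known in this generality for $m\geq n$.

Section \ref{sec:PS} describes the problem and the random model. Section \ref{sec:PA} proves the inequality that replaces the rank assumption. Section \ref{sec:CA} contains the convergence theorem, its converse and an example. Section \ref{sec:NG} treats non-Gaussian matrices, and Section \ref{sec:CON} concludes.

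\section{Problem statement and related work}\label{sec:PS}
We consider
\begin{equation}\label{opt}
\min_{x\in\R^n} f(x)\qquad\text{s.t.}\qquad h(x)=Cx-d\leq 0 .
\end{equation}
Let $[\cdot]_+$ and $[\cdot]_-$ be the componentwise positive and negative parts, both nonnegative. The PI dynamics of \cite{cfpr}, with state $z=(x,\lambda)$, is
\begin{equation}\label{PI}
\begin{aligned}
\dot x&=-\nabla f(x)-C^\top u, &\qquad u&=[\lambda+\rho h(x)]_+,\\
\dot\lambda&=\ki y+\kp C\dot x, & y&=(u-\lambda)/\rho .
\end{aligned}
\end{equation}
For $\kp=0$ this is the augmented PDGD of \cite{qu}. Its equilibria are the Karush-Kuhn-Tucker (KKT) pairs $\zs=(\xs,\ls)$, defined by
\[
\nabla f(\xs)+C^\top\ls=0,\qquad s:=d-C\xs\geq0,\qquad \ls\geq0,\qquad s^\top\ls=0 .
\]
The convergence theorem in \cite{cfpr} assumes $\underline c I\preceq CC^\top\preceq\overline c I$ with $\underline c>0$ and $\rho<1/\overline c$. The rate it certifies is at most $\kp\underline c/2$.

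Until Section \ref{sec:NG}, the entries of $C$ are independent $\mathcal N(0,1/n)$ variables. The data $f$ and $d$ are deterministic; data independent of $C$ are covered by conditioning. For $r\in(0,\infty]$ we define the \emph{load}
\begin{equation}\label{load}
\Lambda_r(d)=\frac1n\sum_{j=1}^m\E\Big[\xi-\frac{\sqrt n\,d_j}{r}\Big]_+^2,\qquad \xi\sim\mathcal N(0,1),
\end{equation}
with $1/\infty=0$. For finite $r$, the load equals $\E\|[h(x)]_+\|^2/r^2$ at any fixed point of norm $r$. It is the quantity in Gardner's capacity formula \cite{gar}, and its critical value is $1$.

\begin{assumption}\label{ass}
There are $B\geq2$ and $r\in(0,\infty]$ such that:
\begin{itemize}
\item[(i)] $m\leq Bn$, $f$ is $(1/B)$-strongly convex, $\nabla f$ is $B$-Lipschitz, and $\|\nabla f(0)\|\leq Br$;
\item[(ii)] $\rho$, $\ki$ and $\rho+\kp$ belong to $[1/B,B]$;
\item[(iii)] $\Lambda_r(d)\leq1-1/B$.
\end{itemize}
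\end{assumption}

Since $\Lambda_\infty(d)=m/(2n)$, the choice $r=\infty$ is allowed when $m\leq2(1-1/B)n$. It puts no condition on $d$ or on $\nabla f(0)$. Finite radii allow larger ratios. For instance, if $d_j=1/\sqrt n$ for all $j$, then $\Lambda_r(d)=(m/n)\E[\xi-1/r]_+^2$, which tends to zero with $r$.

The letters $M\geq1$ and $c\in(0,1]$ denote quantities that depend only on $B$ and satisfy $M,1/c\leq B^k$ for an absolute constant $k$. They may change from line to line. An event is \emph{likely} if its probability is at least $1-Me^{-cn}$. In proving that an event is likely, we may assume $n\geq M$. We write $C_I$ for the rows of $C$ indexed by $I$, and $\sigma(X)=\min_{\|v\|=1}\|X^\top v\|$.

Besides Gaussian concentration, we use three standard facts.
\begin{itemize}
\item[(G1)] A $k\times l$ matrix with independent $\mathcal N(0,1/n)$ entries has norm greater than $(\sqrt k+\sqrt l)/\sqrt n+a$ with probability at most $e^{-na^2/2}$ \cite{ds}.
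\item[(G2)] A Gaussian vector in $\R^k$ with identity covariance and any mean has norm at most $a\sqrt k$ with probability at most $(\sqrt e\,a)^k$. This follows by multiplying the maximal density by the volume of the ball.
\item[(G3)] Let $G$ be a standard Gaussian matrix and $g,g'$ independent standard Gaussian vectors. For compact sets $X,Y$, continuous $\psi$ and $a\in\R$, Gordon's inequality \cite{gor,toh} states that
\begin{multline*}
\Prob\Big(\min_{p\in X}\max_{q\in Y}\ q^\top Gp+\psi(p,q)<a\Big)\\
\leq2\,\Prob\Big(\min_{p\in X}\max_{q\in Y}\ \|p\|g^\top q+\|q\|g'^\top p+\psi(p,q)\leq a\Big).
\end{multline*}
\end{itemize}

\section{Proposed approach}\label{sec:PA}
The closed loop detects an error $v=u-\ls$ in two ways: through the force $C^\top v$ on the primal variable, and through the weight $s^\top u$ on inactive constraints. The rank assumption uses only the first. We show that the two together control $\|v\|^2$.

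The main step is to prove that at most $(1-\delta)n$ constraints are active or nearly active at the solution. We then show that these rows are well conditioned, although $C$ itself selects them. Assumption \ref{ass} is in force throughout the section.

We start by bounding the multipliers. Let $P$ be the orthogonal projector onto a fixed $(n-1)$-dimensional subspace orthogonal to $\nabla f(0)$.

\begin{lemma}\label{lem:margin}
The event $\mathcal E$ that $\|C\|\leq2B$ and
\begin{equation}\label{margin}
\|PC^\top u\|+\frac{d^\top u}{r}\geq\frac{\|u\|}{4B}\qquad\text{for all }u\geq0
\end{equation}
is likely. On $\mathcal E$, problem \eqref{opt} has a KKT pair, and every KKT pair satisfies
\begin{equation}\label{sizes}
\|\ls\|\leq8B^2\|\xs\|,\qquad\|\xs\|\leq2B^2r .
\end{equation}
\end{lemma}
\begin{proof}
The norm bound follows from (G1). Apply (G3) with $X$ the nonnegative unit vectors of $\R^m$ and $Y$ the unit sphere of the range of $P$. The comparison value for the minimum over $X$ of the left side of \eqref{margin} is at least
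\[
\|Pg\|/\sqrt n-\big\|[g'/\sqrt n+d/r]_-\big\| .
\]
Both terms are $n^{-1/2}$-Lipschitz, and their second moments are $1-1/n$ and $\Lambda_r(d)$. Since $1-\sqrt{\Lambda_r(d)}\geq1/(2B)$, concentration shows that \eqref{margin} is likely.

By \eqref{margin}, no $u\geq0$ has $C^\top u=0$ and $d^\top u<0$. Farkas' lemma gives feasibility, and hence a KKT pair. For any such pair,
\begin{gather*}
\|PC^\top\ls\|=\|P(\nabla f(\xs)-\nabla f(0))\|\leq B\|\xs\|,\\
d^\top\ls=-\nabla f(\xs)^\top\xs\leq\|\nabla f(0)\|\|\xs\|-\|\xs\|^2/B .
\end{gather*}
Thus \eqref{margin} gives $\|\ls\|/(4B)\leq2B\|\xs\|-\|\xs\|^2/(Br)$, which implies \eqref{sizes}.
\end{proof}

\begin{lemma}\label{lem:slack}
Let $\delta>0$ and $\tau=\delta/(8B)$. The probability that \eqref{opt} is feasible and at least $\delta n$ indices satisfy $0<s_j\leq\tau\|\xs\|/\sqrt n$ is at most $e^{-\delta n}$. The same holds after deleting any fixed set of constraints.
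\end{lemma}
\begin{proof}
Let $q=\lceil\delta n\rceil$ and fix a set $U$ of $q$ indices. If they all satisfy the inequality, then $\xs\neq0$, and $\xs$ equals the solution $x'$ of the problem without the constraints in $U$. The point $x'$ is independent of $C_U$. Given $x'\neq0$, the entries of $d_U-C_Ux'$ are independent Gaussians with standard deviation $\|x'\|/\sqrt n$. Each lies in $(0,\tau\|x'\|/\sqrt n]$ with probability at most $\tau$. A union bound gives $\binom mq\tau^q\leq(e/8)^q\leq e^{-q}$.
\end{proof}

Let $S=\{j:s_j=0\}$ and $N(\tau)=\{j:s_j\leq\tau\|\xs\|/\sqrt n\}$. The next proof removes a small batch of active constraints and then puts it back. The batch is independent of the relaxed solution, so restoring it requires a correction of definite size. If the solution were close to being a vertex, there would be too few free directions for that correction.

\begin{lemma}\label{lem:free}
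There are $\delta,\tau\geq c$ such that the following event is likely: $\mathcal E$ holds, and either $\xs=0$ or $|N(\tau)|\leq(1-\delta)n$.
\end{lemma}
\begin{proof}
Set
\[
M_0=64B^4,\quad \eta=\frac1{100BM_0},\quad\delta=\eta^4,\quad\tau=\frac\delta{8B},\quad \ell=\Big\lfloor\frac{\delta\tau^2n}{4B^2M_0^2}\Big\rfloor .
\]
Let $\mathcal F$ be the event that $\mathcal E$ holds, $\xs\neq0$ and $|S|>(1-2\delta)n$. By Lemmas \ref{lem:margin} and \ref{lem:slack}, it suffices to prove $\Prob(\mathcal F)\leq3e^{-\ell}$. We may assume $m\geq n/2$. Almost surely, any $n$ or fewer rows of $C$ are linearly independent, and no nonzero point satisfies $n+1$ constraints with equality.

\emph{Step 1: most batches are regular.} For a set $T$ of $\ell$ indices, consider the problem without the constraints in $T$. When it is feasible, let $x'$, $s'$ and $S'$ be its solution, slacks and active set. Call $T$ \emph{exceptional} if this problem is feasible, $x'\neq0$, and one of the following fails:
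\begin{itemize}
\item[(a)] $\|C_Tx'-d_T\|\geq\sqrt{\ell/n}\,\|x'\|/(50B)$;
\item[(b)] fewer than $\delta n$ indices $j\notin T$ have $0<s'_j\leq\tau\|x'\|/\sqrt n$;
\item[(c)] for every $I\subset S'$ with $|I|\geq(1-5\delta)n$, the restriction of $C_T$ to $\ker C_I$ has norm at most $\eta$.
\end{itemize}
The rows outside $T$ determine $x'$ and $S'$. Conditioning on them, (G2) bounds the probability that (a) fails by $(\sqrt e/(50B))^\ell$. Lemma \ref{lem:slack} bounds the probability that (b) fails by $e^{-\delta n}$.

For (c), we have $|S'|\leq n$, so there are at most $(e/(5\delta))^{5\delta n}$ sets $I$. Each kernel has dimension at most $5\delta n$ and is independent of $C_T$. Moreover, $(\sqrt\ell+\sqrt{5\delta n})/\sqrt n\leq\eta/2$. By (G1), (c) fails with probability at most $(e/(5\delta))^{5\delta n}e^{-\eta^2n/8}\leq e^{-\delta n}$. Therefore
\begin{equation}\label{exc}
\Prob(T\text{ is exceptional})\leq\big(\sqrt e/(50B)\big)^\ell+2e^{-\delta n}.
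\end{equation}

\emph{Step 2: on $\mathcal F$, many batches are exceptional.} By \eqref{sizes}, at most $n/4$ entries of $\ls$ exceed $16B^2\|\xs\|/\sqrt n$. Hence there is $S_0\subset S$ with $|S_0|\geq n/4$ on which no entry exceeds this value. We claim that every $T\subset S_0$ with $\ell$ elements is exceptional.

Let $\Delta=x'-\xs$. Over the relaxed feasible set, $x'$ minimizes $f(x)$ and $\xs$ minimizes $f(x)+(\ls_T)^\top C_Tx$. Adding the two optimality conditions gives $\|\Delta\|^2/B\leq(\ls_T)^\top C_T\Delta$. Thus
\[
\|\Delta\|\leq32B^4\sqrt{\ell/n}\,\|\xs\|\leq\|\xs\|/2 .
\]
It follows that $x'\neq0$ and
\begin{equation}\label{delta}
\|\Delta\|\leq M_0\sqrt{\ell/n}\,\|x'\| .
\end{equation}
Suppose that (a), (b) and (c) hold. For $j\in S\setminus T$ we have $s'_j=-C_j\Delta$. By \eqref{delta}, at most $4B^2M_0^2\ell/\tau^2\leq\delta n$ of these slacks exceed $\tau\|x'\|/\sqrt n$. Together with (b), this shows that $I=S\cap S'$ satisfies
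\[
|I|\geq|S|-\ell-2\delta n\geq(1-5\delta)n .
\]
Now $C_I\Delta=0$ and $C_T\Delta=C_Tx'-d_T$. So (c) and \eqref{delta} give
\[
\|C_Tx'-d_T\|\leq\eta M_0\sqrt{\ell/n}\,\|x'\|=\sqrt{\ell/n}\,\|x'\|/(100B),
\]
which contradicts (a). This proves the claim.

\emph{Step 3: counting.} We have $\binom m\ell\big/\binom{\lceil n/4\rceil}\ell\leq(4eB)^\ell$. Markov's inequality for the number of exceptional sets, with \eqref{exc}, yields
\[
\Prob(\mathcal F)\leq(4eB)^\ell\Big[\big(\sqrt e/(50B)\big)^\ell+2e^{-\delta n}\Big]\leq3e^{-\ell}.\qedhere
\]
\end{proof}

We next recall a smoothed bound for rectangular matrices, with a proof along the lines of \cite{sst,bc}.

\begin{lemma}\label{lem:smooth}
Let $A\in\R^{k,n}$ be fixed, $1\leq k\leq n$, $p=n-k+1$ and $\theta>0$. Let $G$ have independent $\mathcal N(0,1/n)$ entries. Then $\sigma(A+\theta G)\leq\theta p/(130n)$ with probability at most $e^{-p}$.
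\end{lemma}
\begin{proof}
Write $X=A+\theta G$. For a unit vector $a\in\R^k$, let $D(a)=\min\{\|X^\top v\|:a^\top v=1\}$. This is the distance from $X^\top a$ to the subspace $X^\top(a^\perp)$, which is independent of $X^\top a$ and has codimension $p$. By (G2), $\Prob(D(a)\leq b)\leq(b\sqrt{en/p}/\theta)^p$.

If the unit vector $v_0$ attains $\sigma(X)$, then $D(a)\leq\sigma(X)/|a^\top v_0|$. Take $a=g/\|g\|$ with an independent standard Gaussian $g$. Given $X$, with probability at least $e^{-3p}$ we have both $(g^\top v_0)^2\geq p$ and $\|g\|^2-(g^\top v_0)^2\leq2(k-1)$. In that case $|a^\top v_0|\geq\sqrt{p/(2n)}$. Hence
\[
\Prob(\sigma(X)\leq b)\leq\big(e^3\sqrt{2e}\,bn/(\theta p)\big)^p,
\]
and $e^3\sqrt{2e}/130<1/e$.
\end{proof}

\begin{lemma}\label{lem:cond}
With $\tau$ as in Lemma \ref{lem:free}, there is $\beta\geq c$ such that the following event is likely: $\mathcal E$ holds, and either $\xs=0$ or $\sigma(C_{N(\tau/2)\cup U})\geq c$ for all $U$ with $|U|\leq\beta n$.
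\end{lemma}
\begin{proof}
We reveal $C$ in two stages, so that the first stage almost determines the nearly active set. Choose $\beta\in[c,\delta/4]$ with $(eB/(2\beta))^{2\beta}\leq e^{\delta/4}$. Write
\[
C=\sqrt{1-\theta^2}\,C'+\theta G,
\]
where $C'$ and $G$ are independent and distributed as $C$, and $\theta$ is chosen below. It is likely that the event of Lemma \ref{lem:free} holds for $C$, that $\mathcal E$ holds for $C'$, and that $\|G\|\leq2B$. Assume this and $\xs\neq0$. Then $\|C-C'\|\leq4B\theta$.

Let $(x',\lambda')$ be a KKT pair for $C'$, with slack vector $s'$. Strong convexity, the KKT conditions and \eqref{sizes} give
\begin{align*}
\|x'-\xs\|^2/B&\leq(\ls)^\top(Cx'-d)+\lambda'^\top(C'\xs-d)\\
&\leq(\ls)^\top(C-C')x'+\lambda'^\top(C'-C)\xs\leq64B^3\theta\|\xs\|\|x'\| .
\end{align*}
For $\theta\leq1/(64B^4)$, this implies $\|x'-\xs\|\leq16B^2\sqrt\theta\|\xs\|$. Therefore
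\begin{equation}\label{stab}
\|s-s'\|^2\leq M_1\theta\|\xs\|^2,\qquad M_1=(36B^3)^2 .
\end{equation}

Let $N'$ index the $\min\{m,\lfloor(1-\delta)n\rfloor\}$ smallest entries of $s'$, with ties broken by index. This set depends only on $C'$. Since $|N'|\geq|N(\tau)|$, we can match the indices $j\in N(\tau/2)\setminus N'$ with distinct indices $i\in N'\setminus N(\tau)$. Each matched pair has $s'_i\leq s'_j$ and $s_i-s_j>\tau\|\xs\|/(2\sqrt n)$. It thus contributes at least $\tau^2\|\xs\|^2/(8n)$ to $\|s-s'\|^2$. Taking $\theta=\beta\tau^2/(8M_1)$ in \eqref{stab}, we obtain $|N(\tau/2)\setminus N'|\leq\beta n$.

Every set in the statement is therefore contained in some $N'\cup U'$ with $|U'|\leq2\beta n$. Given $C'$, there are at most $e^{\delta n/4}$ such sets, each with at most $(1-\delta/2)n$ elements. By Lemma \ref{lem:smooth}, they all satisfy $\sigma(C_{N'\cup U'})\geq\theta\delta/260$, except with probability $e^{-\delta n/4}$. Deleting rows does not decrease $\sigma$.
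\end{proof}

We can now state the substitute for the rank assumption.

\begin{proposition}\label{prop:growth}
Under Assumption \ref{ass}, it is likely that $\mathcal E$ holds, the KKT pair is unique, and for all $u\geq0$, with $v=u-\ls$,
\begin{equation}\label{growth}
\|v\|^2\leq M\Big(1+\frac{\|v\|}{r}\Big)\big(\|C^\top v\|^2+s^\top u\big).
\end{equation}
\end{proposition}
\begin{proof}
We work on the event of Lemma \ref{lem:cond} and fix a KKT pair. Substituting $d=s+C\xs$ in \eqref{margin} and using \eqref{sizes}, we get
\[
\|v\|\leq M_2\big(\|C^\top v\|+s^\top u/r+\|\xs\|\big)
\]
for some $M_2\leq M$. If $\|v\|\geq2M_2\|\xs\|$, it follows that
\begin{equation}\label{far}
\|v\|\leq M\big(\|C^\top v\|+s^\top u/r\big).
\end{equation}

Suppose instead that $\|v\|<2M_2\|\xs\|$, so that $\xs\neq0$. Outside $N=N(\tau/2)$ we have $v_j=u_j\geq0$, and
\[
\|v_{N^c}\|_1\leq\frac{2\sqrt n\,s^\top u}{\tau\|\xs\|}.
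\]
Let $I$ consist of $N$ and the indices of the $\lfloor\beta n\rfloor$ largest entries of $v_{N^c}$, or all of them if there are fewer. Then $\|v_{I^c}\|\leq\|v_{N^c}\|_1/\sqrt{\beta n}$. Lemma \ref{lem:cond} gives $c\|v_I\|\leq\|C^\top v\|+2B\|v_{I^c}\|$. Thus
\begin{equation}\label{near}
\|v\|\leq M\big(\|C^\top v\|+s^\top u/\|\xs\|\big).
\end{equation}

Multiplying \eqref{far} or \eqref{near} by $\|v\|$, we find in both cases
\[
\|v\|^2\leq M\|v\|\|C^\top v\|+M(1+\|v\|/r)\,s^\top u .
\]
Young's inequality gives \eqref{growth}. Any other multiplier $u$ has $C^\top v=0$ and $s^\top u=0$, so it equals $\ls$.
\end{proof}

\section{Convergence analysis}\label{sec:CA}
Let $\tz=(\tx,\tilde\lambda)=z-\zs$. With $u$ and $y$ as in \eqref{PI} and $v=u-\ls$, define
\[
W(z)=\|\tx\|^2+\|y\|^2+\|C^\top v\|^2+s^\top u .
\]
We first build a Lyapunov function that dissipates $W$. This step is deterministic. The cross term $V_2$ below comes from \cite{qu}, and $V_0$ is suggested by the multipliers of Zames and Falb \cite{zf}.

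\begin{proposition}\label{prop:lyap}
Let parts (i) and (ii) of Assumption \ref{ass} hold, let $\|C\|\leq M$, and let $\zs$ be a KKT pair. There is a function $V$ with $M$-Lipschitz gradient such that $c\|\tz\|^2\leq V\leq M\|\tz\|^2$ and $\dot V\leq-cW$ along \eqref{PI}.
\end{proposition}
\begin{proof}
Let $\phi(x)=f(x)-f(\xs)-\nabla f(\xs)^\top(x-\xs)$. Let $\nu=\lambda-\kp h(x)$, and let $\tilde\nu$ be its deviation from the equilibrium value $\ls+\kp s$. Then
\[
\dot x=-\nabla\phi(x)-C^\top v,\qquad\dot\nu=\ki y,\qquad\tilde\nu=v-\rho y-\kp C\tx .
\]
The vector $y-h=[\lambda+\rho h]_-/\rho$ is nonnegative and orthogonal to $u$. Since $h=C\tx-s$,
\begin{equation}\label{key}
v^\top(y-C\tx)=-(\ls)^\top(y-h)-s^\top u\leq-s^\top u .
\end{equation}
Set $V_1=\frac12\|\tx\|^2+\frac1{2\ki}\|\tilde\nu\|^2$ and $V_2=\tilde\nu^\top C\tx$. By \eqref{key} and Young's inequality,
\begin{align*}
\dot V_1&\leq-s^\top u-\rho\|y\|^2-\kp y^\top C\tx\leq-s^\top u-\tfrac\rho2\|y\|^2+M\|\tx\|^2,\\
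\dot V_2&\leq-\tfrac12\|C^\top v\|^2+M\big(\|\tx\|^2+\|y\|^2\big).
\end{align*}
It suffices to find $V_0\geq0$ with $V_0(\zs)=0$, with $M$-Lipschitz gradient, and with $\dot V_0\leq-\|\tx\|^2/B$. Indeed, we can then take $V=A V_0+V_1+bV_2$. We first choose $b\geq c$ small enough that $b|V_2|\leq V_1/2$ and the coefficient of $\|y\|^2$ is at most $-\rho/4$. We then choose $A\leq M$ large enough to absorb the terms in $\|\tx\|^2$.

\emph{Case $\kp\leq0$.} Let
\[
V_0=\tfrac12\|\tx\|^2+\tfrac1{\ki}\Big(\tfrac12\|[\nu]_+-\ls\|^2+(\ls)^\top[\nu]_-\Big).
\]
It vanishes at $\zs$, and its gradient in $\nu$ is $([\nu]_+-\ls)/\ki$. By \eqref{key},
\[
\dot V_0\leq-\|\tx\|^2/B-(u-[\nu]_+)^\top y .
\]
We check that every term of the last product is nonnegative, using $u=[\nu+(\rho+\kp)h]_+$. If $u_j>0$, then $y_j=h_j$, and $(u_j-[\nu_j]_+)h_j\geq0$ because $\rho+\kp>0$. If $u_j=0$ and $\nu_j>0$, then $h_j<0$, so $\lambda_j=\nu_j+\kp h_j>0$ and $y_j=-\lambda_j/\rho<0$. If $u_j=0$ and $\nu_j\leq0$, the term is zero.

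\emph{Case $\kp>0$.} Let $\kappa=\kp/\rho$ and $V_0(z)=\min_{\bar x}Q(z,\bar x)$, where, with $q=x-\bar x$,
\[
Q=\tfrac12\|\tx\|^2+\tfrac\kappa2\|q\|^2+\tfrac{\kp}{\ki}\phi(\bar x)+\tfrac1{2\ki}\|\tilde\lambda-\kp Cq\|^2 .
\]
The function $Q$ is nonnegative and jointly convex, has $M$-Lipschitz gradient, and is strongly convex in $\bar x$. Hence $V_0$ has $M$-Lipschitz gradient, and $V_0(\zs)=0$. At the minimizer $\nabla_{\bar x}Q=0$, so we may compute $\dot V_0$ by giving $\bar x$ any velocity. We choose $(\ki/\rho)q$. With $\hat y=y+\kappa Cq$, the vector $\tilde\lambda-\kp Cq$ equals $v-\rho\hat y$ and has derivative $\ki\hat y$. Therefore
\begin{align*}
\dot V_0={}&-\tx^\top\nabla\phi(x)-\kappa q^\top\big(\nabla\phi(x)-\nabla\phi(\bar x)\big)\\
&-\tfrac{\kappa\ki}{\rho}\|q\|^2-\rho\|\hat y\|^2+v^\top(y-C\tx)\ \leq\ -\|\tx\|^2/B .\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Dimension-free exponential convergence]\label{theo:main}
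There is an absolute constant $k$ with the following property. Let $C$ have independent $\mathcal N(0,1/n)$ entries, let $f$ and $d$ be fixed, let Assumption \ref{ass} hold, and set $M=B^k$. With probability at least $1-Me^{-n/M}$, system \eqref{PI} has a unique equilibrium $\zs$, we have $\|\zs\|\leq Mr$, and every trajectory satisfies
\begin{equation}\label{rate}
\|z(t)-\zs\|\leq M D_0\exp\Big(-\frac{t}{M(1+D_0/r)}\Big),\qquad D_0=\|z(0)-\zs\| .
\end{equation}
On the same event, the $l$-th forward Euler iterate with step $0<\gamma\leq1/M$ satisfies \eqref{rate} with $t=l\gamma$.

In particular, if $m\leq2(1-1/B)n$, we can take $r=\infty$. Then $\zs$ is globally exponentially stable with rate $1/M$ and overshoot $M$, with no condition on $d$ or $\nabla f(0)$.
\end{theorem}
\begin{proof}
We work on the event of Proposition \ref{prop:growth}. The bound on $\zs$ follows from \eqref{sizes}. Since $\ls=[\ls+\rho h(\xs)]_+$, we have $\|v\|\leq M\|\tz\|$. Since $\tilde\lambda=v-\rho y$, inequality \eqref{growth} gives
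\begin{equation}\label{coercive}
\|\tz\|^2\leq M(1+\|\tz\|/r)\,W(z).
\end{equation}
By Proposition \ref{prop:lyap}, $V$ does not increase, so $\|\tz(t)\|\leq MD_0$ for all $t\geq0$. Then \eqref{coercive} yields $\dot V\leq-cV/(1+D_0/r)$, which proves \eqref{rate}.

Let $F$ be the vector field of \eqref{PI}. From $\dot x=-\nabla\phi(x)-C^\top v$ and $\dot\lambda=\ki y+\kp C\dot x$ we get $\|F\|^2\leq MW$. Hence
\[
V(z+\gamma F(z))\leq V(z)-c\gamma W(z)+M\gamma^2W(z).
\]
For $\gamma\leq c/(2M)$, each step decreases $V$ by at least $c\gamma W/2$, and the same argument applies.
\end{proof}

The next result shows that both thresholds in Theorem \ref{theo:main} are exact. Part (a) is the classical capacity bound, which we prove in the form needed here. Part (b) uses the same mechanism as the counterexample in \cite{tang}.

\begin{proposition}\label{prop:sharp}
Let $C$ have independent $\mathcal N(0,1/n)$ entries and let $B\geq2$.
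\begin{itemize}
\item[(a)] If $m\leq Bn$ and $\Lambda_r(d)\geq1+1/B$ for all $r$, it is likely that no $x\neq0$ is feasible.
\item[(b)] If $m\geq(2+1/B)n$, it is likely that \eqref{PI} has no globally exponentially stable equilibrium for any $f$, $d$, $\kp$ and $\rho,\ki>0$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The function $\Phi(b)=\min_{\|x\|=1}\|[Cx-b]_+\|$ is $1$-Lipschitz. We must show that $\Phi(d/r)>0$ for all $r>0$. Apply (G3) with $X$ the unit sphere and $Y$ the nonnegative part of the unit ball. The comparison value is at least $\|[g/\sqrt n-d/r]_+\|-\|g'\|/\sqrt n$. So for each $r$ it is likely that $\Phi(d/r)\geq1/(4B)$, with constants independent of $r$.

Let $\pi$ clip every coordinate to $[-3B,3B]$. When $\|C\|\leq2B$, each of the properties $\Phi(b)\geq1/(4B)$ and $\Phi(b)=0$ passes from $b$ to $\pi(b)$. The curve $r\mapsto\pi(d/r)$ has monotone coordinates and length at most $3Bm$. It therefore has a $1/(8B)$-net of at most $Mn$ points, and a union bound over this net completes the proof.

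(b) Wendel's theorem \cite{wen} states that the convex hull of $m$ independent, identically and symmetrically distributed points of $\R^n$ with a density misses the origin with probability
\begin{equation}\label{wendel}
2^{1-m}\sum_{i<n}\binom{m-1}{i}.
\end{equation}
It is thus likely that $C^\top u_0=0$ for some unit vector $u_0\geq0$. Since $y\geq h(x)$,
\[
u_0^\top\dot\lambda=\ki u_0^\top y\geq-\ki u_0^\top d .
\]
The trajectory starting at $(\xs,\ls+D_0u_0)$ then satisfies $\|z(t)-\zs\|\geq D_0-\ki\|d\|t$. Letting $D_0\to\infty$ rules out a global exponential bound.
\end{proof}

\begin{remark}
From $z(0)=0$ we have $D_0\leq Mr$. Under the hypotheses of Theorem \ref{theo:main}, the Euler method therefore reaches relative error $\varepsilon<1$ in $\mathrm{poly}(B)\log(2/\varepsilon)$ steps. Each step costs one gradient of $f$ and $O(mn)$ operations. We have not optimized the polynomial, and its degree is large.
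\end{remark}

\begin{remark}
For $n<m<2n$, no property of $C$ alone can imply Theorem \ref{theo:main}. Given $C$, take $d=0$ and $f(x)=\frac12\|x\|^2-\mathbf 1^\top Cx$. Every $(0,\lambda)$ with $\lambda\geq0$ and $C^\top\lambda=C^\top\mathbf 1$ is an equilibrium, and there is a continuum of them. The independence of $(f,d)$ and $C$ is essential.
\end{remark}

\begin{remark}
Proposition \ref{prop:growth} does not involve the algorithm. The dual optimality gap at $u\geq0$ is at least $\|C^\top v\|^2/(2B)+s^\top u$. Thus \eqref{growth} gives quadratic growth of the dual function, with a dimension-free constant, within distance $r$ of $\ls$.
\end{remark}

\subsection{Example: exact local rates of PI and PDGD}
The scalar example in \cite{cfpr} compares the eigenvalues of PI and PDGD. We carry out this comparison in high dimension, with a Gaussian right-hand side as in the first experiment of \cite{cfpr}. Fix $w>0$ and gains with $\rho,\ki,\rho+\kp>0$. Let $-\omega(a)$ be the largest real part of a root of
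\begin{equation}\label{char}
\zeta^2+\big(w+(\rho+\kp)a\big)\zeta+\ki a .
\end{equation}

\begin{proposition}\label{prop:exact}
Let $f(x)=\frac w2\|x\|^2+b^\top x$ with $b$ deterministic. Let $C$ have independent $\mathcal N(0,1/n)$ entries, and let $d$ be independent of $C$ with independent centered Gaussian entries of positive variance. Let $m/n\to\alpha\in(0,2)$. With probability tending to one, \eqref{PI} has a unique equilibrium and is linear near it. Its local decay rate converges in probability to
\begin{equation}\label{exact}
\min\big\{w,\ \ki/\rho,\ \omega(a_-),\ \omega(a_+)\big\},\qquad a_\pm=\big(1\pm\sqrt{\alpha/2}\big)^2 .
\end{equation}
\end{proposition}
\begin{proof}
We use sign invariance, as in \cite{may}. For each set $I$ with $|I|\leq n$, minimize $f$ subject to $C_Ix=d_I$. Almost surely, the multipliers of this problem and the slacks outside $I$ are all nonzero. Changing the sign of $(C_j,d_j)$ changes the sign of the $j$-th multiplier or slack, and nothing else. So exactly one of the $2^m$ sign patterns makes $I$ the active set of \eqref{opt}, and strict complementarity then holds.

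Sign changes preserve the law of the data and the spectrum of $C_IC_I^\top$. Hence the event $S=I$ has probability $2^{-m}$ and is independent of that spectrum. It follows that the problem is feasible with probability tending to one, and that $|S|/n\to\alpha/2$. By the limits of the extreme singular values of a Gaussian matrix \cite{ds}, the extreme eigenvalues of $C_SC_S^\top$ tend to $a_\pm$.

Near $\zs$ no switching occurs, and the inactive multipliers do not act on the other states. A singular value decomposition of $C_S$ shows that the closed-loop eigenvalues are $-w$, $-\ki/\rho$, and the roots of \eqref{char} for $a$ in the spectrum of $C_SC_S^\top$. Finally, $\omega(a)\geq\omega_0$ if and only if
\begin{equation}\label{routh}
w+(\rho+\kp)a\geq2\omega_0,\qquad\omega_0^2-\big(w+(\rho+\kp)a\big)\omega_0+\ki a\geq0 .
\end{equation}
Both conditions are affine in $a$, so the minimum of $\omega$ over the spectrum is attained at an extreme eigenvalue.
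\end{proof}

By \eqref{routh}, the limit \eqref{exact} equals the rate $w$ of the unconstrained gradient flow exactly when
\[
\rho+\kp\geq w/a_-,\qquad\ki\geq w\max\{\rho,\rho+\kp\}.
\]
For any given $\rho$, these conditions provide PI gains from $w$ and $m/n$ alone. With the same $\rho$, PDGD is limited to $(w+\rho a_-)/2$, which is smaller than $w$ unless $\rho\geq w/a_-$.

At the ratio $\alpha=0.9$ used in \cite{cfpr}, the relevant eigenvalue is $a_-\approx0.108$, while the smallest eigenvalue of $CC^\top$ tends to $0.0026$. Near the threshold, $\omega(a_-)\leq2\ki(1-\alpha/2)^2/w$. A polynomial dependence on the margin in Theorem \ref{theo:main} is therefore unavoidable.

\section{Non-Gaussian constraint matrices}\label{sec:NG}
The leave-out argument does not rely on rotation invariance. We use this to extend the threshold $m=2n$, and the case of a strictly feasible origin, to other distributions. The constants are no longer claimed to be polynomial in $B$.

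\begin{theorem}\label{theo:univ}
Let the entries of $\sqrt n\,C$ be independent copies of a symmetric subgaussian variable with bounded density. Let $f$ and $d$ be fixed, and let parts (i) and (ii) of Assumption \ref{ass} hold. Suppose that either
\begin{itemize}
\item[(a)] $r=\infty$ and $m\leq2(1-1/B)n$, or
\item[(b)] $r<\infty$ and $d_j\geq r/(B\sqrt n)$ for all $j$.
\end{itemize}
Then the conclusions of Theorem \ref{theo:main} hold with $M$ depending only on $B$ and on the law of the entries. Proposition \ref{prop:sharp}(b) also holds for such matrices.
\end{theorem}
\begin{proof}
Here $M$ and $c$ may depend on $B$ and on the law in any way. The proof of Proposition \ref{prop:sharp}(b) is unchanged.

We replace (G1) and (G2) as follows. By the usual net argument \cite[Sec.~4.4]{ver}, $k$ fixed rows of $C$, restricted to a fixed $l$-dimensional subspace, have norm at most $M((\sqrt k+\sqrt l)/\sqrt n+a)$ with probability at least $1-2e^{-na^2}$. In particular, $\|C\|\leq M$ is likely. By \cite{rv}, for fixed unit vectors $x$ and $v$, each of $\sqrt n\,Cx$ and $\sqrt n\,C^\top v$ has independent entries with densities at most $M$.

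\emph{Step 1: sparse vectors.} For each fixed $\delta\in(0,1)$ there is $\sigma_0>0$ such that it is likely, with constants depending also on $\delta$, that
\begin{equation}\label{sparse}
\|PC^\top v\|\geq\sigma_0\|v\|\quad\text{whenever $v$ has at most $(1-\delta)n$ nonzero entries.}
\end{equation}
This is the erasure robustness of random frames; see \cite{wang} for the Gaussian case. To prove it, take a $(\sigma_0/M)$-net of these unit vectors with at most $2^m(3M/\sigma_0)^{(1-\delta)n}$ points. For each point $v$, the density bound shows that $\|PC^\top v\|\leq2\sigma_0$ and $\|C^\top v\|\leq M$ hold together with probability at most $M^n\sigma_0^{n-1}$. The union bound is at most $M^n\sigma_0^{\delta n-1}$, which is exponentially small for small $\sigma_0$.

\emph{Step 2: inequality \eqref{margin}, with $c$ in place of $1/(4B)$.} In case (b), apply \eqref{sparse} with $\delta=1/2$ to the $\lfloor n/2\rfloor$ largest entries of $u\geq0$. The remaining entries have norm at most $\sqrt{2/n}\|u\|_1$. Thus $\|u\|\leq M(\|PC^\top u\|+\|u\|_1/\sqrt n)$, and $\|u\|_1/\sqrt n\leq Bd^\top u/r$.

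In case (a), let $u$ minimize $\|PC^\top u\|$ over nonnegative unit vectors, with support $I$ as small as possible. By \eqref{wendel} in dimension $n-1$, it is likely that the minimum is positive. The vector $u_I$ is a local minimizer of the Rayleigh quotient of $C_IPC_I^\top$, hence an eigenvector for its smallest eigenvalue. This eigenvalue is simple, since otherwise we could move within the eigenspace and reduce the support. Optimality also gives $C_jPC_I^\top u_I\geq0$ for $j\notin I$.

Fix $I$. Changing the sign of a row in $I$ changes the sign of the corresponding entry of the eigenvector. So the probability that the smallest eigenvalue is simple and positive, with a positive eigenvector, is at most $2^{1-|I|}$. Given $C_I$, the other inequalities hold independently with probability $1/2$ each. Each $I$ therefore occurs, with a positive minimum, with probability at most $2^{1-m}$. Since $m/2\leq(1-1/B)n$, a binomial tail bound shows that $|I|\leq(1-1/(2B))n$ is likely. Now \eqref{sparse} bounds the minimum from below by $c$.

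\emph{Step 3: the remaining estimates.} As in Lemma \ref{lem:margin}, we obtain feasibility, $\|\ls\|\leq M\|\xs\|$ and $\|\xs\|\leq Mr$. Lemma \ref{lem:slack} holds with $\tau=c\delta$, by the density bound.

The proof of Lemma \ref{lem:free} uses only these bounds, general position, and the two facts that replace (G1) and (G2). We choose its constants in the same order. The threshold in its condition (a) is taken so small that (a) fails with probability at most $(4e^2B)^{-\ell}$. Then $\eta$, $\delta$, $\tau$ and $\ell/n$ are taken small enough, in this order.

The conclusion of Lemma \ref{lem:cond}, with $\beta=\delta/2$, now follows from \eqref{sparse} applied with $\delta/2$. The proofs of Propositions \ref{prop:growth} and \ref{prop:lyap} and of Theorem \ref{theo:main} are deterministic given these estimates.
\end{proof}

\section{Conclusion}\label{sec:CON}
For a smooth, strongly convex cost and an independent Gaussian constraint matrix, PI control of the multipliers does not need linearly independent constraints. Under Assumption \ref{ass}, it converges exponentially at a rate independent of the dimension, at any fixed margin below the feasibility threshold. Global exponential stability holds below $m=2n$ and fails above it, also for symmetric subgaussian entries with bounded density. The key fact is that a nonzero solution leaves a fixed fraction of the directions free.

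Our analysis does not cover linear costs, nonlinear constraints, or structured matrices such as those in the identification example of \cite{cfpr}. It also remains open whether the global rate has the same quadratic dependence on the margin as the local rate \eqref{exact}.

\end{document}
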